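# Limits of Approximation for Maximum Connected Submodular Functions in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MCSC problem asks for a connected set of at most $K$ nodes in an $n$-node graph that maximizes a monotone submodular function. Gong, Wang, Lv and Yang obtain ratio $\Omega(1/\sqrt K)$, ratio $\Omega(\alpha/\sqrt K)$ with $\alpha^2K$ nodes, and ratio $\Omega(1/h)$ for $h$-hop functions. They propose extending these results to changing networks. We show that when links are inserted and deleted, all three guarantees are at or near the limit of query-efficient algorithms.

Fix $\varepsilon>0$ and let $n$ be at least a sufficiently large polynomial in $\alpha^2K$. Every randomized algorithm that uses at most $\alpha^2K$ nodes, polynomial preprocessing and $n^{1-\varepsilon}$ amortized value queries per update has ratio $O(\alpha/\sqrt K)$. For $1\le\alpha\le\sqrt K$, a deterministic algorithm attains this order with $O(n^{2/3+\varepsilon}K\log 2K)$ amortized queries. For $h$-hop functions with fixed $3\le h\le K$, the best ratio with polynomial preprocessing and $n^{o(1)}$ amortized queries lies between $\Omega(1/h)$ and $O(\log^2h/h)$. The lower bounds are unconditional and hold even if all updates are known in advance.

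**Keywords:** Submodular optimization · Connectivity · Dynamic graphs · Query lower bounds

## 1 Introduction

A fleet of UAVs serving a disaster area must cover many users while remaining connected. The standard model is a graph whose nodes are candidate positions and whose edges are usable links, with a monotone submodular utility $f$ on the nodes. Choosing the best connected set of at most $K$ nodes is the Maximum Connected Submodular function with Cardinality constraint (MCSC) problem. Its restriction to utilities that are additive on sets at least $h$ hops apart is the MCHSC problem.

Gong, Wang, Lv and Yang [8] prove three guarantees:

- ratio $\Omega(1/\sqrt K)$ for MCSC;
- bicriteria ratio $(\Omega(\alpha/\sqrt K),\alpha^2)$ for MCSC;
- ratio $\Omega(1/h)$ for MCHSC when $K>25h(h+1)-5$.

They name changing network conditions as a direction for future work. We study the most basic version of that question. The utility is fixed and is accessed through a value oracle, links appear and disappear, and a deployment is required after every change.

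On a fixed graph, ratios much better than $1/\sqrt K$ are now known. We prove that these improvements cannot be maintained with $n^{1-\varepsilon}$ queries per change. The table gives the best achievable ratios when polynomial preprocessing is allowed.

| Problem | Amortized queries per update | Best ratio | Range |
|---|---|---|---|
| MCSC | $n^\eta$, fixed $2/3<\eta<1$ | $\Theta(1/\sqrt K)$ | $n\ge\mathrm{poly}(K)$ |
| MCSC with $\alpha^2K$ nodes | $n^\eta$, fixed $2/3<\eta<1$ | $\Theta(\alpha/\sqrt K)$ | $1\le\alpha\le\sqrt K$, $n\ge\mathrm{poly}(K)$ |
| MCHSC | $n^{o(1)}$ | $\Omega(1/h)$ and $O(\log^2h/h)$ | fixed $3\le h\le K$ |
| MCSC | $n^{o(1)}$ | $\Omega(1/K)$ and $O(\log^2K/K)$ | fixed $K\ge3$ |

The constants, and the degree of $\mathrm{poly}(K)$, depend only on $\eta$ and the preprocessing exponent. By the last row, keeping the best single node is nearly optimal when updates must be subpolynomial.

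These results count oracle queries. Our algorithm for the first two rows takes polynomial time per update, and we do not claim sublinear time. The hard utilities are general submodular functions, and we do not claim the lower bounds for geometric coverage.

### 1.1 Related Work

Kuo et al. [12] gave the first $\Omega(1/\sqrt K)$-approximation for MCSC. Cervenjak et al. [4] obtained $\Omega(K^{-\varepsilon})$ for every fixed $\varepsilon>0$. They also remarked that no hardness beyond $1-e^{-1}$ appeared to be known. Belgi and Nutov [3, Theorem 1] find, in polynomial time, a tree with $O(K\log K)$ edges and half the optimal value. Cutting this tree into pieces gives ratio $\Omega(1/\log K)$. For MCHSC, Xu et al. [14] obtained $(1-e^{-1})/(2h+3)$ using the greedy prizes of Khuller et al. [11]. All of these results concern a fixed graph.

Dynamic submodular maximization has mostly been studied under insertions and deletions of elements. For a cardinality constraint, Lattanzi et al. [13] maintain ratio $1/2-\varepsilon$ with polylogarithmically many queries per update. Chen and Peng [5] show that ratio $0.584$ requires $\Omega(n/K^3)$ queries per update when $K\ge C\log n$ for a suitable constant $C$. We are not aware of earlier bounds for MCSC under edge updates.

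Our lower bound borrows several ideas. From Chen and Peng we take the capping of the function, which makes large queries useless, and the simulation of the remaining queries by equality tests. The division of value into a large shared part and small hidden private parts resembles the core-set lower bound of Indyk et al. [10]. That bound restricts what an algorithm keeps, whereas our algorithms keep access to every node. Lemma 6 extends the expander-based matroids of Balcan and Harvey [2], using a formula in the style of Hrushovski's predimension [9]. Our algorithm combines sparse covers [1], a partition of trees in the spirit of Frederickson [6], and the greedy method of [8,12].

### 1.2 Organization

Section 2 defines the model. Section 3 gives the algorithm for dynamic MCSC. Section 4, which can be read independently of Section 3, proves the lower bounds for both problems. Section 5 concludes.

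## 2 Preliminaries

All utilities are normalized, monotone and submodular. We write $f(A\mid X)=f(A\cup X)-f(X)$ and $[N]=\{1,\dots,N\}$. The hop distance between node sets is $d(A,A')$. The largest value of a connected set of at most $K$ nodes in the current graph is $OPT$.

**Definition 1** ([14]). A utility $f$ is *$h$-hop* in a graph if $f(A\cup A')=f(A)+f(A')$ whenever $d(A,A')\ge h$.

**Definition 2.** In *dynamic MCSC*, the node set $V$, the integer $K$ and a value oracle for $f$ are fixed. An initial graph is given, and each update inserts or deletes one edge. After each update the algorithm outputs a connected set $S$. Unless a larger size is specified, $|S|\le K$. In *dynamic MCHSC*, $f$ is $h$-hop in every graph of the sequence.

An algorithm has *ratio* $\rho$ if $\mathbb E f(S)\ge\rho\, OPT$ after every update. It has *preprocessing cost* $P$ and *update cost* $q$ if, on every sequence of $T$ updates, it makes at most $P+qT$ queries in expectation. It may query arbitrary sets and remember all answers.

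An *$m$-walk* is a sequence of $m$ nodes in which consecutive nodes are equal or adjacent. Cutting an Euler tour of a spanning tree into pieces gives the following form of tree decomposition.

**Lemma 1.** *A connected set of at most $s$ nodes is covered by $\lceil 2s/m\rceil$ $m$-walks. In particular, if $m\le K$, some $m$-walk has value at least $m\,OPT/(3K)$.*

**Lemma 2** (Awerbuch and Peleg [1]). *For integers $t\ge1$ and $r\ge0$, one can compute in polynomial time a family of rooted subtrees of an $n$-node graph such that:*

1. *every ball of radius $r$ is contained in the node set of some tree;*
2. *every tree has depth at most $2tr$;*
3. *every node lies in at most $\Delta=\lceil2tn^{1/t}\rceil$ trees.*

We call this family a *cover of radius $r$*. For $r=0$ it consists of the single nodes.

## 3 Approximating the Dynamic MCSC Problem

Given an integer $m$, the *core* of a node set $U$ is the set $Z$ chosen by $m$ steps of the greedy algorithm on $U$, or all of $U$ if $|U|\le m$. Computing it takes at most $m|U|$ queries. Greedy gains are nonincreasing, so
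$$f(\{v\}\mid Z)\le f(Z)/m\qquad\text{for all }v\in U.\tag{1}$$
Hence $f(O)\le2f(Z)$ for every $O\subseteq U$ with $|O|\le m$.

### 3.1 Algorithm and Performance Guarantees

Fix an integer $t\ge1$ and $1\le\alpha\le\sqrt K$. If $\alpha\sqrt K<24t$, we always output the best single node, whose ratio is $1/K\ge\alpha/(24t\sqrt K)$. Otherwise let $m$ be the largest power of two that is at most $\alpha\sqrt K/(12t)$.

Put $s=\lceil n^{1/3}\rceil$. A tree is *small* if it has at most $s$ nodes, and *large* otherwise. The algorithm works in phases of $s$ updates.

**Algorithm 1.**

*At the start of a phase, with current graph $G^0$, clear all marks and do the following.*

1. For $r=1,2,4,\dots,m$, compute a cover $\mathcal C_r$ of $G^0$ of radius $2r-2$.
2. For $r<m$, take each small tree of $\mathcal C_r$ that meets a large tree of $\mathcal C_{2r}$. Attach it to one such tree at one common node.
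3. For each large tree, list its attached trees in the order in which an Euler tour first visits their attachment nodes. Cut the list into groups of total size in $[s,2s)$, allowing the last group to be smaller. A group of trees of $\mathcal C_r$, together with the tour segment from its first to its last attachment node, is a *block of scale $r$*. Each small tree of $\mathcal C_m$ is by itself a block of scale $m$.
4. The *members* of a block are the nodes of its small trees. Compute the core of the members of each block.

*After an update of the edge $uv$, do the following.*

5. Mark all nodes of every small tree containing $u$ or $v$. Destroy every block that has $u$ or $v$ as a member or has $uv$ on its segment, and mark its members.
6. Form *items*. Each marked node is an item of weight 1. The core of each surviving block of scale $r<m$ is an item of weight $r$. Choose one node of each item as its *anchor*.
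7. Compute a cover of the current graph of radius $17tm$. For each of its trees, consider the items anchored in that tree. Add them greedily by marginal value per unit weight, until the weight reaches $m$ or no item remains. Their union is a *candidate*. The cores of surviving blocks of scale $m$ are also candidates.
8. Connect the candidate of largest value as in Lemma 3, and output the result.

**Lemma 3.** *Every candidate extends to a connected set of at most $\alpha^2K$ nodes.*

*Proof.* All edges of a surviving block are still present. A tree of $\mathcal C_r$ has diameter at most $8tr$, and a tour segment spans a subtree of its large tree. So two members of a surviving block of scale $r<m$ are within distance $8tr+16tr+8tr=32tr$.

A tree in Step 7 has depth at most $34t^2m$. Join its root to each chosen anchor, and join each anchor to the rest of its item. An item of weight $r$ needs at most $34t^2m+32trm\le66t^2mr$ nodes. The chosen weight is less than $2m$, so the total is at most $1+132t^2m^2\le\alpha^2K$.

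A core of scale $m$ can be connected inside its own tree with at most $1+4tm^2$ nodes. □

**Lemma 4.** *Let $O$ be the node set of an $m$-walk in the current graph. Some candidate has value at least $\frac12(1-e^{-1})f(O)$.*

*Proof.* Consider the subwalks obtained by repeatedly halving the walk. Call such an $r$-walk $I$ *closed* if it uses only edges of $G^0$ and some small tree $Q_I\in\mathcal C_r$ contains the $G^0$-ball of radius $2r-2$ around its first node. In that case $Q_I$ contains $I$. Every 1-walk is closed, so the maximal closed subwalks partition the $m$ positions.

Suppose first that the whole walk is closed. If its tree survives as a block, its core is a candidate of value at least $f(O)/2$, and we are done. Otherwise all of $O$ is marked.

Now let $I$ be a maximal closed $r$-walk with $r<m$. Its parent $I'$ is not closed, which leaves two cases.

- *$I'$ uses an edge outside $G^0$.* Starting at the first node of $I$ and moving along $I'$, we reach an endpoint of such an edge after at most $2r-2$ steps in $G^0$. That edge was inserted during this phase, and the endpoint lies in $Q_I$. Hence all nodes of $I$ are marked.
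- *$I'$ uses only edges of $G^0$.* Then $I'$ lies in a large tree of $\mathcal C_{2r}$, so $Q_I$ belongs to a block of scale $r$. Either this block survives or all nodes of $I$ are marked.

Thus there are items of total weight at most $m$ such that every $v\in O$ either is one of these items or is a member of a block whose core is one of them. Let $Z$ be their union. By (1), $f(\{v\}\mid Z)\le f(Z)/m$ for all $v\in O$. Therefore $f(O)\le2f(Z)$.

The anchors of these items lie within distance $m+16tm\le17tm$ of the first node of the walk, so one tree in Step 7 contains them all. In that tree, a greedy step of weight $r$ closes at least an $r/m$ fraction of the remaining gap to $f(Z)$. The resulting candidate has value at least $(1-e^{-1})f(Z)$. □

**Theorem 1.** *Fix $\varepsilon>0$, and let $t=\lceil2/\varepsilon\rceil$ and $1\le\alpha\le\sqrt K$. Dynamic MCSC has a deterministic algorithm that outputs at most $\alpha^2K$ nodes and has ratio*
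$$\frac{(1-e^{-1})\,\alpha}{144\,t\sqrt K}.$$
*Its preprocessing cost is $O_\varepsilon(n^{1+\varepsilon}K\log2K)$ and its update cost is $O_\varepsilon(n^{2/3+\varepsilon}K\log2K)$. It takes polynomial time per update.*

*Proof.* The size bound is Lemma 3. The ratio follows from Lemmas 1 and 4, since $\alpha\sqrt K/(24t)<m\le K$.

At each scale the trees have total size at most $\Delta n$. Starting a phase therefore takes $O(m\Delta n\log m)$ queries. Each scale $r<m$ has at most $2\Delta n/s$ blocks, because at most $\Delta n/s$ groups are full and each large tree contributes at most one other group.

At each scale, an update meets at most $2\Delta$ small trees. Its edge lies on at most $2\Delta$ segments, since a tour uses each edge twice. So it marks $O(\Delta s)$ nodes per scale. At any time there are therefore $O(\Delta(n/s+s^2)\log m)$ items.

Step 7 makes at most $m\Delta$ queries per item, and the values of all candidates are then known. The amortized cost is $O(\Delta^2n^{2/3}m\log m)$. □

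Slightly more than linearly many queries already beat $1/\sqrt K$. This shows that the exponent $1-\varepsilon$ in our lower bound cannot be replaced by $1+\varepsilon$. The proof runs two levels of recursive greedy (compare [4,7]) on sparse covers.

**Proposition 1.** *For fixed $\varepsilon>0$, MCSC can be approximated from scratch with ratio $\Omega_\varepsilon(K^{-1/3})$ using $O_\varepsilon(n^{1+\varepsilon}K)$ queries.*

*Proof.* Let $t=\lceil2/\varepsilon\rceil$ and $m=\lfloor(K/(9t^2))^{1/3}\rfloor$. If $m=0$, take the best node. Otherwise compute covers $\mathcal C$ and $\mathcal C'$ of radii $m$ and $3tm^2$.

For each $Q'\in\mathcal C'$, start with $X=\emptyset$ and repeat the following $m$ times. For every tree of $\mathcal C$ whose root lies in $Q'$, compute its core with respect to $f(\cdot\mid X)$, and add the best core to $X$. This takes $O(m^2\Delta^2n)$ queries in total. Each final set $X$ can be connected with at most $1+m(6t^2m^2+2tm^2)\le K$ nodes.

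An $m^2$-walk $O$ splits into $m$ subwalks, each contained in a tree of $\mathcal C$. The roots of these trees lie in a common $Q'$. For this $Q'$, each iteration gains at least $(f(O)-f(X))/(2m)$. Hence $f(X)\ge(1-e^{-1/2})f(O)$ at the end, and Lemma 1 gives the ratio. □

## 4 Limits of Approximating the Dynamic MCHSC and MCSC Problems

The simplest hard instance has many *hubs*, each with $N$ leaves colored $1,\dots,N$. In each round, a root is joined to a tuple of $R\approx K/2$ hubs. Every tuple has a secret color. The $R$ leaves of that color have total value $R$, while any $B$ other leaves of the tuple have value $O(W+B/W)$. For $W=\sqrt B$ and $B=\alpha^2K$, the gap is $O(\alpha/\sqrt K)$.

Changing the tuple takes $2R$ updates, but finding its color takes $N/\mathrm{poly}(B)$ queries. To defeat preprocessing, one submodular function must encode independent secrets for polynomially many overlapping tuples, and each query must depend on few of them. We first build a tool for this purpose and then apply it recursively.

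### 4.1 Pasting Submodular Functions

A *unit function* is a normalized monotone submodular function whose singleton values are at most 1. Let $b,c$ be positive integers. Sets $A_1,\dots,A_M\subseteq P$ are *$(b,c)$-sparse* if
$$\sum_{j\in J}|A_j|-\Big|\bigcup_{j\in J}A_j\Big|\le c|J|\qquad\text{whenever }|J|\le b.$$
For such $J$, at most $c|J|$ points lie in two or more of the sets indexed by $J$. Moreover, every $X\subseteq P$ satisfies
$$\sum_{j\in J}|X\cap A_j|\le|X|+c|J|.\tag{2}$$

**Lemma 5.** *If $c\ge3$ and $3M\le(H/(a^2b))^c$, then a set of size $H$ has a $(b,c)$-sparse family of $M$ subsets of size $a$.*

*Proof.* Choose the subsets independently and uniformly. Fix $s\le b$ of them and reveal their points one at a time. Each point falls in an earlier subset with conditional probability at most $(s-1)a/(H-a)\le ab/H$. So the probability of at least $cs$ repetitions is at most
$$\binom{sa}{cs}\Big(\frac{ab}H\Big)^{cs}\le\Big(\frac{a^2b}H\Big)^{cs}\le(3M)^{-s}.$$
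By a union bound, the failure probability is at most $\sum_{s\ge1}3^{-s}<1$. □

**Lemma 6.** *Let $R$ be a positive integer, and let $A_1,\dots,A_M\subseteq P$ be $(b,c)$-sparse with $b\ge2R+1$. To every choice of unit functions $g_j$ on the sets $A_j$ one can assign a function $\phi$ on $P$, their* pasting, *such that:*

*(a) $\phi$ is a unit function.*

*(b) If $S\subseteq A_j$, then $\min\{R,g_j(S)\}\le\phi(S)\le g_j(S)+2c$.*

*(c) If $|S|\le b/2$, there are $J_S\subseteq[M]$ and $X_S\subseteq P$, independent of the functions $g_j$, with*
$$|J_S|\le|S|,\qquad\sum_{j\in J_S}|X_S\cap A_j|\le(2c+1)|S|.$$
*The values of $\phi$ on subsets of $S$ are determined by the values of $g_j$ on subsets of $X_S\cap A_j$, for $j\in J_S$.*

*Proof.* The function $\nu_j(X)=|X\cap A_j|-g_j(X\cap A_j)$ is nonnegative and supermodular, and its marginal values lie in $[0,1]$. Define
$$\delta(X,J)=|X|+2c|J|-\sum_{j\in J}\nu_j(X),\qquad
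\phi(S)=\min\Big\{R,\ \min_{X\supseteq S,\ |J|\le2R}\delta(X,J)\Big\}.$$
For $|J|\le b$, inequality (2) gives
$$\delta(X,J)\ge c|J|+\sum_{j\in J}g_j(X\cap A_j).\tag{3}$$

(a) The function $\phi$ is monotone by definition and nonnegative by (3). Also $\phi(S)\le\delta(S,\emptyset)=|S|$. For submodularity, observe that
$$\delta(X,J)+\delta(X',J')\ge\delta(X\cup X',J\cup J')+\delta(X\cap X',J\cap J').\tag{4}$$
This follows from supermodularity of $\nu_j$ for $j\in J\cap J'$, and from monotonicity of $\nu_j$ for the other indices.

If $\phi(S)=R$ or $\phi(S')=R$, the submodular inequality for $S,S'$ follows from monotonicity and $\phi\le R$. Otherwise take minimizers $(X,J)$ and $(X',J')$. By (3), $|J|,|J'|<R$. The two pairs on the right of (4) are therefore admissible for $S\cup S'$ and $S\cap S'$, and the inequality follows.

(b) The pair $(S,\{j\})$ gives the upper bound. For the lower bound, let $(X,J)$ be admissible for $S$. If $J=\emptyset$, then $\delta(X,J)=|X|\ge g_j(S)$. If $j\in J$, apply (3). In the remaining case $|J\cup\{j\}|\ge2$, so (3) gives
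$$\delta(X,J)\ge\delta(X,J\cup\{j\})-2c\ge g_j(S).$$

(c) Let $X(J)$ consist of $S$ and the points lying in at least two sets indexed by $J$. For $|J|\le b$ we have $|X(J)|\le|S|+c|J|$. By (2),
$$\sum_{j\in J}|X(J)\cap A_j|\le|S|+2c|J|.\tag{5}$$
Call $J$ *tight* if $|J|\le b$ and $|X(J)\cap A_j|\ge2c+1$ for every $j\in J$. By (5), a tight set has size at most $|S|$. Since $2|S|\le b$, the union of two tight sets is tight. Let $J_S$ be the union of all tight sets, and let $X_S=X(J_S)$. Then $J_S$ is tight, and both size bounds follow from (5).

For $S'\subseteq S$, choose an admissible pair $(X,J)$ that minimizes $\delta$ and, subject to that, minimizes $|X|+|J|$. Removing a point of $X\setminus S'$ that lies in at most one set of $J$ would not increase $\delta$. Neither would removing an index $j$ with $|X\cap A_j|\le2c$. Hence $X\subseteq X(J)$ and $J$ is tight. The minimum defining $\phi(S')$ can therefore always be restricted to $X\subseteq X_S$ and $J\subseteq J_S$. □

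### 4.2 The Hard Instances

Fix $\varepsilon\in(0,1)$ and an integer $C\ge1$. Let $\ell\ge1$, $2(\ell+1)<K\le B$ and $3\le h\le B$ be integers. Here $\ell$ is the recursion depth and $B$ is the number of nodes that the algorithm may output.

• *Parameters.* Put
$$k=\lceil9/\varepsilon\rceil,\qquad c=(k+3)(3C+1)+1,\qquad\sigma=(4^\ell-1)/3,$$
$$R=\Big\lfloor\frac{K-1}{\ell+1}\Big\rfloor\ge\frac K{4\ell},\qquad W=h^{1/(\ell+1)},\qquad D=(2c+3)^\ell B^2.$$
Let $z=\lfloor n^{1/((k+8)\sigma)}\rfloor$ and $q=z^k$. We assume that $n$ is large enough that
$$z\ge D^3.\tag{6}$$
Then $n<(z+1)^{(k+8)\sigma}\le z^{(k+9)\sigma}$, and so $q\ge n^{(1-\varepsilon)/\sigma}$.

Starting from $a_0=R$, define for $1\le i\le\ell$
$$H_i=z^2a_{i-1}^3,\qquad N_i=zq\,a_{i-1},\qquad a_i=H_iN_i=z^{k+3}a_{i-1}^4.$$
Since $a_\ell=z^{(k+3)\sigma}R^{3\sigma+1}$ and $1\le R\le z$, we have $za_\ell\le n\le a_\ell^3$. Put $M_i=a_i/a_{i-1}$ for $i<\ell$, and $M_\ell=n^Ca_\ell/a_{\ell-1}$.

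Let $P_1,\dots,P_\ell$ be disjoint sets of *hubs* with $|P_i|=H_i$. Let $L_0=[R]$ and $L_i=P_i\times[N_i]$, so that $|L_i|=a_i$. The second coordinate of an element of $L_i$ is its *color*. We have
$$3M_i\le3a_i^{3C+1}\le(za_{i-1})^c=\big(H_i/(a_{i-1}^2z)\big)^c.$$
Lemma 5 therefore gives a $(z,c)$-sparse family $A_{i,1},\dots,A_{i,M_i}\subseteq P_i$ of sets of size $a_{i-1}$. Identify each of them with $L_{i-1}$ by a fixed bijection. All of this structure is known to the algorithm.

• *The utility.* We define random functions $f_i$ on $L_i$, starting with $f_0(S)=|S|$. For each $j\in[M_i]$, independently draw a uniform *secret* $\mu_j\in[N_i]$ of level $i$ and a copy $g_j$ of $f_{i-1}$ on $A_{i,j}$. Each copy has its own lower-level secrets.

For $\omega\subseteq[N_i]$, let $\phi_\omega$ be the pasting that uses $g_j$ on $A_{i,j}$ if $\mu_j\in\omega$, and the zero function otherwise. For $S\subseteq L_i$, define
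$$S_\omega=\{p:(p,y)\in S\text{ for some }y\in\omega\},\qquad f_i(S)=W\,\mathbb E_\omega[\phi_\omega(S_\omega)],$$
where $\omega$ contains each color independently with probability $1/W$.

We have $(S\cup S')_\omega=S_\omega\cup S'_\omega$ and $(S\cap S')_\omega\subseteq S_\omega\cap S'_\omega$. Thus $f_i$ is monotone and submodular. A singleton has value at most $W\cdot(1/W)=1$, so $f_i$ is a unit function and the recursion is well defined.

The elements of $L_\ell$ are the *terminals*. The utility of the instance is the monotone submodular function
$$f(S)=\min\big\{R,\ f_\ell(S\cap L_\ell)+|S\cap L_\ell|/B\big\}.$$

• *The graphs.* The *forest nodes* are a root $o$, the hubs and the terminals. There are at most $3a_\ell$ of them. In the initial graph, each is joined to one further node $w$ by its own path of $\lambda=\lfloor(h-1)/2\rfloor\ge h/4$ edges. This uses at most $1+3\lambda a_\ell\le za_\ell\le n$ nodes. The remaining nodes are leaves attached to $w$.

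These edges are never deleted. So every graph is connected, and any two terminals are always within distance $h-1$. Since $f$ depends only on terminals, it is $h$-hop at all times.

• *The updates.* The sequence $\Sigma_0$ inserts the edges from $o$ to $L_0$ and then deletes them. The moment at which they are all present is a *round*. For $i\ge1$, the sequence $\Sigma_i$ has three parts.

1. Insert an edge from $p$ to $(p,y)$ for every $(p,y)\in L_i$.
2. For $j=1,\dots,M_i$, run $\Sigma_{i-1}$ with the nodes of $A_{i,j}$ in the role of $L_{i-1}$.
3. Delete the edges inserted in part 1.

The instance uses $\Sigma_\ell$, which does not depend on the secrets. The lengths satisfy $T_0=2a_0$ and $T_i=2a_i+M_iT_{i-1}$. Hence $T_i=2(i+1)a_i$ for $i<\ell$, and
$$T_\ell\le2(\ell+1)n^Ca_\ell.\tag{7}$$
There are $n^Ca_\ell/R$ rounds. Over all copies, there are $M_i\cdots M_\ell=n^Ca_\ell/a_{i-1}$ secrets of level $i$.

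A round is specified by indices $(j_\ell,\dots,j_1)$. These select nested copies, which we again call $f_\ell,\dots,f_0$, and one secret $\mu^i$ of each level $i$. Every secret of level $i$ is selected by the same number of rounds.

During a round, the inserted edges form a forest on the forest nodes. It consists of a *main tree* rooted at $o$ and *side trees* rooted at the hubs in $P_i\setminus A_{i,j_i}$, for $1\le i\le\ell$. The path from $o$ to a terminal of the main tree determines one color at each level. The terminal is *lucky* if its color at some level $i$ equals $\mu^i$.

**Lemma 7.** *In every round, $OPT=R$. If $S$ is connected, $|S|\le B$, and $S$ contains no lucky terminal, then*
$$f(S)\le(8c\ell+2)\Gamma,\qquad\text{where }\Gamma=BW/h\ge1.$$

*Proof.* Identify $L_{i-1}$ with $A_{i,j_i}$. Apply Lemma 6(b), separating the event $\mu^i\in\omega$, which has probability $1/W$. For $U\subseteq L_{i-1}$ and $Y\subseteq L_{i-1}\times[N_i]$, we obtain
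$$f_i(U\times\{\mu^i\})\ge\min\{R,f_{i-1}(U)\},\tag{8}$$
$$f_i(Y)\le2cW+\mathbb E\big[f_{i-1}(Y_\omega)\ \big|\ \mu^i\in\omega\big].\tag{9}$$

From each of the $R$ children of $o$, follow the colors $\mu^1,\dots,\mu^\ell$. This gives a tree with $1+R(\ell+1)\le K$ nodes. By (8) it has value $R$, which is the maximum of $f$.

If $Y$ avoids the color $\mu^i$, then $\mathbb E[|Y_\omega|\mid\mu^i\in\omega]\le|Y|/W$. Induction using (9) shows that every set $Y$ of main-tree terminals, none of them lucky, satisfies
$$f_\ell(Y)\le2cW\ell+|Y|/W^\ell.$$

For a side tree rooted at $p\in P_i$, we have $f_i(\{p\}\times[N_i])\le W$. By (9) and monotonicity, each further level adds at most $2cW$. So all the terminals of a side tree together have $f_\ell$-value at most $2cW\ell$.

If $S$ meets two or more trees of the forest, it contains an entire path to $w$ from each of them. Hence $S$ meets at most $B/\lambda\le4B/h$ trees. By subadditivity and $W^{\ell+1}=h$,
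$$f(S)\le\frac{4B}h\,2cW\ell+\frac B{W^\ell}+1\le(8c\ell+2)\Gamma.\qquad\square$$

A *symbol* is a secret or an explicit integer. A *test* asks whether two symbols have equal values.

**Lemma 8.** *For every query $S$ there is a list of at most $D$ symbols, depending only on $S$, such that the tests between them determine $f(S)$.*

*Proof.* We prove the following claim by induction on $i$. If $S\subseteq L_i$ and $2(2c+1)^i|S|\le z$, then the tests on some list of at most $(2c+3)^i|S|$ symbols, depending only on $S$, determine $f_i$ on all subsets of $S$. For $i=0$ no symbols are needed.

For $i\ge1$, apply Lemma 6(c) to the set of first coordinates of $S$, obtaining $J$ and $X$. List the following symbols:

- the colors occurring in $S$;
- the secrets $\mu_j$ for $j\in J$;
- for each $j\in J$, the symbols given by induction for $g_j$ and $X\cap A_{i,j}$.

The list has length at most
$$2|S|+(2c+3)^{i-1}(2c+1)|S|\le(2c+3)^i|S|.$$

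Let $S'\subseteq S$. The value $\phi_\omega(S'_\omega)$ is determined by the relevant values of the functions $g_j$, and by which of the listed colors and secrets $\mu_j$ belong to $\omega$. The tests determine those values of $g_j$ by induction. They also determine the joint distribution of the membership indicators, because equal symbols have the same indicator and distinct values have independent indicators. So they determine $f_i(S')$, which proves the claim.

A query with at least $B^2$ terminals has value $R$. For any other query, (6) allows us to apply the claim with $i=\ell$. □

### 4.3 Lower Bounds and Performance Guarantees

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and integer $C\ge1$ there is a constant $\gamma$ with the following property. Let $\ell\ge1$, $1\le K\le B$ and $3\le h\le B$ be integers. Put $\sigma=(4^\ell-1)/3$, and let $n\ge(2^\ell B)^{\gamma\sigma}$.*

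*Suppose that a randomized algorithm for dynamic MCHSC on $n$ nodes outputs at most $B$ nodes, has preprocessing cost $n^C$, and has update cost $n^{(1-\varepsilon)/\sigma}$. Then its ratio is at most*
$$\gamma\,\ell^2\,\frac BK\,h^{-\ell/(\ell+1)}.$$
*This holds even if all graphs are connected, the updates are known in advance, and computation is unlimited.*

*Proof.* Choose $\gamma\ge40c$ large enough that the assumption on $n$ implies (6). This choice depends only on $\varepsilon$ and $C$. If $K\le2(\ell+1)$, the claimed bound is at least 1. Otherwise run the algorithm on the random instance of Section 4.2.

Answer each query by performing the tests of Lemma 8. After the output of each round, also test every main-tree terminal of that output against the $\ell$ secrets of the round. Call a secret *exposed* if some test between it and another symbol ever reports equality. If an output contains a lucky terminal, then one of the secrets of its round is exposed.

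Let $X_\mu$ be the total number of tests involving the secret $\mu$. Each query and each round contributes at most $D^2$ to $\sum_\mu X_\mu$. By (7),
$$\sum_\mu\mathbb EX_\mu\le D^2\big(n^C+qT_\ell+n^Ca_\ell\big)\le6\ell D^2q\,n^Ca_\ell.$$
So the average of $\mathbb EX_\mu$ over the secrets of level $i$ is at most $6\ell D^2qa_{i-1}=6\ell D^2N_i/z$.

Consider one secret $\mu$ of level $i$. Fix all other secrets and the random choices of the algorithm. As long as every test involving $\mu$ reports inequality, the execution follows one fixed path, and these tests compare $\mu$ with a fixed sequence of values. Hence the probability that $\mu$ is exposed within its first $\theta$ tests is at most $\theta/N_i$. By Markov's inequality,
$$\Pr[\mu\text{ is exposed}]\le\theta/N_i+\mathbb EX_\mu/\theta.$$
Take $\theta=N_i/(\ell B)$. The average exposure probability at level $i$ is then at most
$$\frac1{\ell B}+\frac{6\ell^2BD^2}z\le\frac2{\ell B},$$
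because $z\ge D^3$ and $D\ge6\ell^3B^2$.

A uniformly random round selects a uniformly random secret at each level. Its output therefore contains a lucky terminal with probability at most $2/B$. By Lemma 7, the expected value of this output is at most
$$(8c\ell+2)\Gamma+2R/B\le10c\ell\,\Gamma.$$
The same bound holds for some fixed round and some fixed choice of secrets. In that round $OPT=R\ge K/(4\ell)$, so the ratio is at most $40c\ell^2\Gamma/K$. Finally, $\Gamma=Bh^{-\ell/(\ell+1)}$. □

Every MCHSC instance is an MCSC instance. Taking $\ell=1$ and $h=B=\lfloor\alpha^2K\rfloor$ gives the bound that matches Theorem 1.

**Corollary 1.** *Let $K\ge3$, $\alpha\ge1$ and $n\ge(2\alpha^2K)^\gamma$, where $\gamma=\gamma(\varepsilon,C)$. An algorithm for dynamic MCSC with outputs of at most $\alpha^2K$ nodes, preprocessing cost $n^C$ and update cost $n^{1-\varepsilon}$ has ratio at most $\gamma\alpha/\sqrt K$.*

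Smaller update costs force worse ratios. For example, take $\ell=2$ and $h=B=K$, with $n$ at least a sufficiently large polynomial in $K$. Then update cost $n^{1/5-\varepsilon}$ permits only ratio $O(K^{-2/3})$.

**Corollary 2.** *For each $C$ there is a constant $\gamma'$ such that the following holds whenever $3\le h\le K$ and $n\ge K^{\gamma'h^2}$. An algorithm for dynamic MCHSC with preprocessing cost $n^C$ and update cost $n^{1/(2h^2)}$ has ratio at most $\gamma'\log^2h/h$. With $h=K$, this bounds the ratio for dynamic MCSC by $\gamma'\log^2K/K$.*

*Proof.* Apply Theorem 2 with $B=K$, $\varepsilon=1/3$ and $\ell=\lceil\log_2h\rceil$. Then $\sigma\le4h^2/3$ and $h^{1/(\ell+1)}\le2$. □

These bounds are tight up to the squared logarithm. For MCSC, the best single node has ratio $1/K$. For MCHSC, the greedy prizes of [8,11,14] do not depend on the graph, so they can be computed once. We include their argument for completeness.

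**Proposition 2.** *Dynamic MCHSC admits ratio $(1-e^{-1})/(2h)$ with preprocessing cost $O(n^2)$ and update cost 0, if computation is unrestricted.*

*Proof.* Order all nodes greedily, and let $p(v)$ be the marginal value of $v$ given its predecessors. Then $p(S)\le f(S)$ for every $S$, with equality for prefixes. After each update, output a connected set of at most $K$ nodes with maximum total prize.

Let $O$ be optimal, and let $U$ be the set of nodes within distance $h-1$ of $O$. For a prefix $X$, the $h$-hop property gives $f(O\cup X)\ge f(O)+f(X\setminus U)$. Also $f(X)=p(X)\le f(X\setminus U)+p(X\cap U)$. Hence
$$f(O\mid X)\ge OPT-p(X\cap U).$$

Let $Z$ be the first $K$ nodes of $U$ in the greedy order. By the greedy rule, the prize of each closes at least a $1/K$ fraction of the remaining gap to $OPT$. So $p(Z)\ge(1-e^{-1})OPT$. If $|U|<K$, take $Z=U$ and obtain the same bound from $X=V$.

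Joining $Z$ to $O$ gives a connected set of at most $hK$ nodes. By Lemma 1 it is covered by $2h$ $K$-walks, and one of them has prize at least $p(Z)/(2h)$. □

## 5 Conclusion

For $n$ at least a large polynomial in $K$, the ratio $1/\sqrt K$ and the bicriteria curve of Gong et al. are optimal up to constants for dynamic algorithms with $n^\eta$ queries per update, for every fixed $2/3<\eta<1$. For fixed $h\le K$, their ratio $1/h$ is optimal up to $O(\log^2h)$ when updates use subpolynomially many queries.

Three questions remain open. The smallest update exponent that supports ratio $\Omega(1/\sqrt K)$ lies between $1/5$ and $2/3$, and we do not know its value. For MCHSC with $n^{1-\varepsilon}$ queries per update, the best ratio lies between $\Omega(1/h)$ and $O(1/\sqrt h)$. Finally, we do not know whether the ratio of Theorem 1 can be maintained in sublinear time.
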